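# Optimal First-Order Algorithms Under Local Smoothness: A Sharp-Radius Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many first-order queries are needed to reach $\|\nabla f(x)\|\le\varepsilon$ when the derivatives of a nonconvex function are only locally Lipschitz. Let $\Delta$ be the initial gap, and let $\mathcal L_p(r)$ be the Lipschitz constant of $\nabla^pf$ within distance $r$ of the initial point. The sequential local optimization method of Zhang and Hong pays for the worst constants on a ball whose radius is a multiple of $\Delta/\varepsilon$. For any margin $D>0$, we give a method that stays within distance $\Delta/\varepsilon+D$ and knows neither $\Delta$ nor any Lipschitz constant. Up to an explicit lower-order term, its complexity is

$$
O\left(\int_0^{\Delta/\varepsilon+D}\min\left\{\frac{\mathcal L_1(r)}{\varepsilon},\ \frac{\mathcal L_1(r)^{1/2}\mathcal L_2(r)^{1/4}}{\varepsilon^{3/4}},\ \frac{\mathcal L_1(r)^{1/2}\mathcal L_3(r)^{1/6}}{\varepsilon^{2/3}}\right\}dr\right).
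$$

We also prove matching lower bounds. For $p=1,2,3$ and every growth law of $\mathcal L_p$, one parameter-free algorithm is optimal among deterministic first-order methods, outside a set of values of $1/\varepsilon$ of arbitrarily small density. Under the growth $e^r$, the complexity is $\Theta\big((e^{\Delta/\varepsilon}/\varepsilon)^{(p+1)/(2p)}\big)$ for all small $\varepsilon$.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, bounded below and possibly nonconvex. Starting from $x_0$, we seek an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\varepsilon$. No derivative of $f$ is assumed to be globally Lipschitz. Two examples show how fast the local constants can grow.

**Example 1.1 (Polynomial models).** Tensor decomposition and linear network training have polynomial objectives. In degree $d$, the Hessian can have norm of order $r^{d-2}$ at distance $r$.

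**Example 1.2 (Exponential regression).** The loss $\sum_i(e^{\langle a_i,x\rangle}-b_i)^2$ is nonconvex in general, and its derivatives grow exponentially with $\|x\|$. Doubling the radius in a complexity bound roughly squares the bound.

Throughout, $\Delta\ge f(x_0)-\inf f$ and $R=\Delta/\varepsilon$. We write $\mathcal L_p(r)$ for the Lipschitz constant of $\nabla^pf$ on the closed ball $B(x_0,r)$. Ekeland's principle [5] guarantees an $\varepsilon$-stationary point in $B(x_0,R)$.

**Existing works.** The closest work is the sequential local optimization (SLO) framework of Zhang and Hong [14], whose tolerance $\epsilon$ equals our $\varepsilon^2$. With local balls of radius $D$, their basic and accelerated bounds are

$$
O\big(\Delta\varepsilon^{-2}\mathcal L_1(4R+D)\big)\quad\text{and}\quad
\tilde O\big(\Delta\varepsilon^{-7/4}\mathcal L_1(32R+3D)^{1/2}\mathcal L_2(32R+3D)^{1/4}\big).\tag{1}
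$$

Zhang [13] later obtained the order $\varepsilon^{-d}$ for Bregman methods with a kernel of degree $d$, together with a worst-case instance. Other work on local smoothness assumes convexity [9] or bounds the Hessian by a function of the gradient norm [8].

Under *global* Lipschitz conditions of orders up to $1$, $2$ and $3$, the optimal exponents of $1/\varepsilon$ are $2$, $7/4$ and $5/3$. See [1, 7, 10, 12] for upper bounds and [2, 15] for lower bounds. These results leave three issues in the local setting.

**(1)** The radii in (1) exceed $R$ by constant factors. The line search variant in [14] can bring this factor close to one, but its complexity constant then diverges.

**(2)** Every step is charged the largest constant on the ball, although most of the gap has been spent before that constant is met.

**(3)** The accelerated SLO method needs the local constants as input. Also, the hard instance in [14] bounds the distance to a solution rather than the number of queries.

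**Contributions.**

- We replace the bounds (1) by an integral over radii up to $R+D$ (Theorem 2.3). The coefficient of $R$ is the smallest possible, and reaching it costs only an absolute constant.
- The method adapts to the best of three smoothness orders at each radius. Its leading term has no logarithmic factor.
- We prove a query lower bound for arbitrary growth (Theorem 4.2). It matches the integral for every growth law at most accuracies (Theorem 4.3).

Optimizing over a sequence of balls comes from [14]. Monitoring convexity and exploiting its failure comes from [1], and relative-error proximal steps go back to [11]. The new ingredient is an acceptance test that pays for the error of each local solve with the amount by which the path turns.

## 2 A local optimization framework with sharp radius

### 2.1 Assumptions and notation

**Assumption 2.1.** The function $f$ is differentiable and bounded below, and $\mathcal L_1(r)<\infty$ for all $r$.

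For $p=2,3$, set $\mathcal L_p(r)=\infty$ if $f$ has no Lipschitz $p$th derivative on $B(x_0,r)$. A *query* at $z$ returns $f(z)$ and $\nabla f(z)$. Given $D>0$, define the nondecreasing functions

$$
\omega(r)=\min_{p=1,2,3}\Big(\frac{\mathcal L_p(r)}{\varepsilon}\Big)^{1/p},\qquad
\rho(r)=\sqrt{\frac{\mathcal L_1(r)\,\omega(r)}{\varepsilon}},
$$

$$
\kappa(r)=2+\frac{D\mathcal L_1(r)}{\varepsilon},\qquad
\sigma(r)=\frac{\sqrt{\kappa(r)}\,\log\kappa(r)}{D}.
$$

Here $\rho$ is the integrand in the abstract and $\sigma$ is the lower-order term. We also use

$$
\delta(x)=\frac{f(x_0)-f(x)}{\varepsilon},\qquad
P_{c,s}(y)=f(y)+\frac\varepsilon2\Big(\frac{\|y-c\|^2}{s}+s\Big),
$$

and the linearization error $E(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$. Note that $\delta\le R$. Unless stated otherwise, $O(\cdot)$ and $\lesssim$ hide absolute constants.

### 2.2 The framework

The method maintains a radius $h$ and a curvature estimate $L$, which are fixed within each epoch. The subroutines Local, Bisect and Escape are defined in Section 3.

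> **Algorithm 1.** Input: $x_0,\varepsilon,D$. Set $x=x_0$, $h=h_0:=D/80$, $L=\varepsilon/D$ and $m=1$. Repeat the following epoch.
>
> 1. Set $\mu=\varepsilon/(2h)$, $K=\sqrt{1+L/\mu}$ and $v=0$.
> 2. For $j=1,2,\dots$, query $x$ and compute $y=\mathrm{Local}(x,x+v)$. If
> $$P_{x,h}(y)\le f(x)+\frac{\varepsilon}{32h}\|y-x-v\|^2+\frac{\varepsilon h}{8j^2},\tag{2}$$
> accept the step: set $v\leftarrow y-x$ and $x\leftarrow y$. Otherwise run $\mathrm{Bisect}(x,j)$.
>
> Let $S$ be the set of points queried so far in the current iteration $j$. After each query in Step 2, apply the first of the following *interruptions* whose condition holds.
>
> - If the new point is $\varepsilon$-stationary, return it.
> - If $E(y,z)>\frac L2\|y-z\|^2$ for some $y,z\in S$, set $L\leftarrow2L$, $m\leftarrow m+1$ and $h\leftarrow\min\{h,h_0/m^2\}$. End the epoch.
> - If $E(y,z)<-\frac\mu2\|y-z\|^2$ for some $y,z\in S$ with $f(y)\le f(x)$, compute $w=\mathrm{Escape}(y,z)$. If $f(w)\le f(x)-64\varepsilon h$, the escape *succeeds* and $x\leftarrow w$. Otherwise set $h\leftarrow h/2$. End the epoch.

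The term $\|y-x-v\|^2$ in (2) tolerates a larger error when consecutive steps differ. A path with differing steps ends closer to its starting point, and this saving offsets the error.

### 2.3 Convergence analysis

The analysis needs three properties of the subroutines.

**Condition 2.1.**

(a) Local makes $O(K)$ queries, all in $B(x,h)$, and returns a point of $S$.

(b) Bisect makes $O(jK)$ queries, all in $B(x,h)$. Every call to it from Algorithm 1 triggers an interruption.

(c) Escape makes four queries in $B(x,33h)$ and returns one of these points. If it fails and $B(x,33h)\subseteq B(x_0,r)$, then $1/h<10\,\omega(r)$.

The next lemma shows that the distance covered in an epoch exceeds its normalized descent by at most $h$, however long the epoch is.

**Lemma 2.2 (Descent against distance).** Let $x^0,\dots,x^J$ be the starting point and the first $J$ accepted iterates of an epoch. Under Condition 2.1(a),

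$$
\delta(x^j)-\delta(x^{j-1})\ge h/4\quad(1\le j\le J),\qquad
\|x^J-x^0\|\le\delta(x^J)-\delta(x^0)+h.
$$

*Proof.* Put $v_j=x^j-x^{j-1}$ and $v_0=0$. Test (2) reads

$$
\delta(x^j)-\delta(x^{j-1})\ge\frac{\|v_j\|^2}{2h}+\frac h2-\frac{\|v_j-v_{j-1}\|^2}{32h}-\frac{h}{8j^2}.\tag{3}
$$

Since $\|v_j-v_{j-1}\|\le2h$, the first claim follows.

Choose a unit vector $u$ with $\langle u,x^J-x^0\rangle=\|x^J-x^0\|$. Then

$$
\frac{\|v_j\|^2}{2h}+\frac h2=\langle u,v_j\rangle+\frac{\|v_j-hu\|^2}{2h},\qquad
\sum_{j=1}^J\|v_j-v_{j-1}\|^2\le2h^2+4\sum_{j=1}^J\|v_j-hu\|^2.
$$

Summing (3) therefore gives

$$
\delta(x^J)-\delta(x^0)\ge\|x^J-x^0\|-\frac h{16}-\frac h8\sum_{j\ge1}j^{-2}\ge\|x^J-x^0\|-h.\qquad\square
$$

**Theorem 2.3.** Suppose Assumption 2.1 holds and the subroutines satisfy Condition 2.1, as those of Section 3 do. For all $\varepsilon,D>0$, Algorithm 1 returns an $\varepsilon$-stationary point. All its queries lie in $B(x_0,R+D)$, and their number is at most

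$$
C_*\int_0^{R+D}\big(\rho(r)+\sigma(r)\big)\,dr,\tag{4}
$$

where $C_*$ is an absolute constant.

*Proof.* It suffices to prove the bounds for every finite initial part of the run. Call an epoch *unpaid* if it does not end with a successful escape.

**Step 1: the radius.** We always have $h\le h_0/m^2$. Hence the radii of the epochs that end by doubling $L$ sum to at most $2h_0$. The radii of those that end with a failed escape also sum to at most $2h_0$. Including the last epoch,

$$
\sum_{\text{unpaid epochs}}h\le5h_0.\tag{5}
$$

A successful escape moves at most $33h$ and raises $\delta$ by at least $64h$. It thus covers the excess $h$ in Lemma 2.2. Summing over epochs, every iterate satisfies $\|x-x_0\|\le\delta(x)+5h_0$. Consequently

$$
B(x,33h)\subseteq B(x_0,r_x),\qquad r_x:=\delta(x)+D/2\le R+D/2.
$$

This proves the claim on the radius. Note that $r_x$ is nondecreasing along the run.

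**Step 2: the parameters.** Evaluate $\mathcal L_1,\omega,\kappa,\rho,\sigma$ at $r_x$ for the current $x$. The estimate $L$ is doubled only when $L<\mathcal L_1$. Thus $2^{m-1}=LD/\varepsilon\le2\kappa$, and $m\lesssim\log\kappa$. By Condition 2.1(c) and $\omega\le\mathcal L_1/\varepsilon\le\kappa/D$,

$$
\frac1h\le\max\Big\{20\omega,\frac{m^2}{h_0}\Big\}\lesssim\omega+\frac{\log^2\kappa}{D}\lesssim\frac\kappa D.
$$

Since $\kappa\omega/D=\rho^2+2\omega/D\le\rho^2+2\kappa/D^2$, we obtain

$$
\Big(\frac Kh\Big)^2=\frac1h\Big(\frac1h+\frac{2L}\varepsilon\Big)\lesssim\frac\kappa D\Big(\omega+\frac{\log^2\kappa}D\Big)\lesssim\rho^2+\sigma^2.
$$

With $\Gamma=\rho+\sigma$, this says $K\lesssim h\,\Gamma(r_x)$.

**Step 3: counting queries.** By Condition 2.1(b), Bisect runs at most once per epoch. An epoch with $J$ accepted steps therefore costs $O((J+1)K)$ queries. Charge $K$ to each accepted step, each successful escape and each unpaid epoch.

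An accepted step or a successful escape from $x$ raises $\delta$ by at least $h/4$, and

$$
K\lesssim\int_{\delta(x)}^{\delta(x)+h/4}\Gamma(t+D/2)\,dt.
$$

These intervals lie in $[0,R]$ and have disjoint interiors. By (5), the unpaid epochs contribute at most a constant times

$$
h_0\,\Gamma(R+D/2)\lesssim\int_{R+D/2}^{R+D}\Gamma(r)\,dr.
$$

Adding the charges proves (4). $\square$

## 3 The parameter-free subroutines

We now verify Condition 2.1. As long as an iteration has not been interrupted, all $y,z\in S$ satisfy

$$
E(y,z)\le\tfrac L2\|y-z\|^2,\qquad\text{and}\qquad
E(y,z)\ge-\tfrac\mu2\|y-z\|^2\ \text{ if }f(y)\le f(x).\tag{6}
$$

The first two subroutines rely only on these finitely many inequalities.

### 3.1 The accelerated subroutine

We use a monotone version of the similar triangles method [6].

**Definition 3.1.** Let $c\in S$ with $f(c)\le f(x)$, let $0<s\le h$, and let $z_0\in B(c,s)$. Put

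$$
g=f+\tfrac\mu2\|\cdot-c\|^2,\qquad\psi=P_{c,s}-g,\qquad a_k=\frac{k}{2\mu K^2},\qquad A_k=\sum_{i\le k}a_i.
$$

Starting from $y_0=c$, the routine $\mathrm{AG}(c,s,z_0,N)$ computes, for $k=1,\dots,N$,

$$
q_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\qquad
z_k=\operatorname*{argmin}_{B(c,s)}\Psi_k,\qquad
\tilde y_k=\frac{A_{k-1}y_{k-1}+a_kz_k}{A_k},
$$

where

$$
\Psi_k(w)=\tfrac12\|w-z_0\|^2+\sum_{i\le k}a_il_i(w),\qquad
l_i(w)=g(q_i)+\langle\nabla g(q_i),w-q_i\rangle+\psi(w).
$$

It queries $q_k$ and $\tilde y_k$, and takes as $y_k$ whichever of $y_{k-1},\tilde y_k$ has the smaller value of $P_{c,s}$. It returns $y_N$. We set $\mathrm{Local}(x,z_0)=\mathrm{AG}(x,h,z_0,\lceil16K\rceil)$.

The function $\psi$ is a quadratic with Hessian $(\varepsilon/s-\mu)I\succeq\mu I$, so $z_k$ is a projection onto a ball. All the points lie in $B(c,s)$, which gives Condition 2.1(a).

**Lemma 3.2.** Let $y=\mathrm{AG}(c,s,z_0,N)$. Suppose (6) holds on a set $S$ containing $c$ and all points queried by this call. Then $f(y)\le f(c)$, and every $w\in S\cap B(c,s)$ satisfies

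$$
P_{c,s}(y)-P_{c,s}(w)\le\frac{2\mu K^2}{N^2}\|w-z_0\|^2.\tag{7}
$$

If $N\ge2K$, then also

$$
P_{c,s}(y)-P_{c,s}(w)\le\frac{16\mu K^2}{N^2}\|y-z_0\|^2.\tag{8}
$$

*Proof.* Write $P=P_{c,s}$. Since $P(y_k)\le P(c)$, we have $f(y_k)\le f(c)\le f(x)$. If $f(w)>f(x)$, then $P(w)>P(c)\ge P(y)$ and both claims are trivial. So assume $f(w)\le f(x)$. By (6) and $L+\mu=\mu K^2$,

$$
l_k(y_{k-1})\le P(y_{k-1}),\qquad l_k(w)\le P(w),\qquad
P(\tilde y_k)\le l_k(\tilde y_k)+\tfrac{\mu K^2}2\|\tilde y_k-q_k\|^2.
$$

We show by induction that $\Psi_k(z_k)\ge A_kP(y_k)$. The case $k=0$ is trivial. Strong convexity of $\Psi_{k-1}$, convexity of $l_k$ and $A_k\ge\mu K^2a_k^2$ give

$$
\begin{aligned}
\Psi_k(z_k)&\ge A_{k-1}l_k(y_{k-1})+a_kl_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\
&\ge A_k\Big(l_k(\tilde y_k)+\frac{A_k}{2a_k^2}\|\tilde y_k-q_k\|^2\Big)\ge A_kP(y_k).
\end{aligned}
$$

As $\Psi_N$ is $(1+\mu A_N)$-strongly convex, it follows that

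$$
A_N\big(P(y)-P(w)\big)\le\tfrac12\|w-z_0\|^2-\tfrac{1+\mu A_N}2\|w-z_N\|^2.\tag{9}
$$

Since $A_N\ge N^2/(4\mu K^2)$, this proves (7).

If $N\ge2K$, then $\mu A_N\ge1$, and the right side of (9) is at most $\|z_N-z_0\|^2$. Taking $w=y$ in (9) shows $\|y-z_N\|\le\|y-z_0\|$. Hence $\|z_N-z_0\|\le2\|y-z_0\|$, which proves (8). $\square$

### 3.2 The bisection subroutine

A failure of (2) indicates that the average slope across the ball is below $\varepsilon$. We pass this property to smaller and smaller balls. Bisection on insufficient descent is familiar in one dimension [4]. Here each split requires a local solve.

**Definition 3.3.** The routine $\mathrm{Bisect}(x,j)$ sets $c_0=x$ and

$$
\eta=\frac1{8j^2},\qquad s_i=2^{-i}h,\qquad\theta_i=\frac\eta2(1+2^{-i/2}),\qquad i_*=\lceil2\log_2(2jK)\rceil.
$$

For $i=1,\dots,i_*$, it computes $y^i=\mathrm{AG}(c_{i-1},s_i,c_{i-1},\lceil7jK2^{-i/4}\rceil)$ and sets

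$$
c_i=\begin{cases}c_{i-1},&\text{if }P_{c_{i-1},s_i}(y^i)>f(c_{i-1})+\theta_{i-1}\varepsilon s_i,\\ y^i,&\text{otherwise.}\end{cases}
$$

Finally it queries $w_*=c_{i_*}-s_{i_*}\nabla f(c_{i_*})/\|\nabla f(c_{i_*})\|$.

**Lemma 3.4.** Condition 2.1(b) holds.

*Proof.* The balls $B(c_i,s_i)$ are nested and $f(c_i)\le f(x)$. So every call to AG is valid and stays in $B(x,h)$. The number of queries is $O(jK+i_*)=O(jK)$.

Suppose no interruption occurs, and let $S$ be the set of queried points at the end. We claim that for $0\le i\le i_*$,

$$
P_{c_i,s_i}(w)>f(c_i)+\theta_i\varepsilon s_i\qquad\text{for all }w\in S\cap B(c_i,s_i).\tag{10}
$$

For $i=0$, this follows from the failure of (2) and from (8), whose coefficient for Local is at most $\mu/16=\varepsilon/(32h)$.

Let $i\ge1$, and write $c=c_{i-1}$, $s=s_i$ and $y=y^i$.

**Case 1: the center is kept.** By (7), every $w\in S\cap B(c,s)$ satisfies

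$$
P_{c,s}(y)-P_{c,s}(w)\le\frac{2^{-i/2}}{49j^2}\,\varepsilon s\le(\theta_{i-1}-\theta_i)\varepsilon s.
$$

Together with the rule defining $c_i$, this gives (10).

**Case 2: the center moves to $y$.** Let $w\in S\cap B(y,s)$. The inequality $\|w-c\|^2\le2\|y-c\|^2+2\|w-y\|^2$ gives

$$
P_{c,2s}(w)-f(c)\le\big[P_{c,s}(y)-f(c)\big]+\big[P_{y,s}(w)-f(y)\big].
$$

By induction, the left side exceeds $2\theta_{i-1}\varepsilon s$. The first bracket is at most $\theta_{i-1}\varepsilon s$, so the second exceeds $\theta_i\varepsilon s$. This proves (10).

Now take $c=c_{i_*}$ and $s=s_{i_*}$. Since $K^2\ge2Lh/\varepsilon$, we have $Ls\le\eta\varepsilon$. Also $\|\nabla f(c)\|>\varepsilon$, because the algorithm has not stopped. By (6),

$$
P_{c,s}(w_*)-f(c)\le-s\|\nabla f(c)\|+\tfrac12Ls^2+\varepsilon s<\tfrac\eta2\varepsilon s.
$$

This contradicts (10). $\square$

### 3.3 The negative curvature subroutine

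This step is a variant of those in [1]. It needs a low function value at only one point of the violating pair.

**Definition 3.5.** Let $e=(z-y)/\|z-y\|$ and $H=32h$. The routine $\mathrm{Escape}(y,z)$ queries $y\pm He$ and $y\pm\frac H2e$, and returns the point with the smallest value of $f$.

**Lemma 3.6.** Condition 2.1(c) holds.

*Proof.* The four points lie in $B(x,33h)$. Suppose the escape fails. We must show $\mathcal L_p(10h)^p>\varepsilon$ for each $p$ such that $\mathcal L_p=\mathcal L_p(r)$ is finite. For $p=1$, the violated inequality gives $\mathcal L_1>\mu$, which suffices.

For $p\ge2$, put $\varphi(t)=f(y+te)-f(y)$. The violation yields $\xi\in[0,2h]$ with $\varphi''(\xi)<-\mu$. Since $f(y)\le f(x)$, we have $\varphi>-64\varepsilon h=-\mu H^2/8$ at $\pm H$ and $\pm H/2$.

**Case $p=2$.** Some $\xi'\in[-H,H]$ satisfies $\varphi''(\xi')=(\varphi(H)+\varphi(-H))/H^2>-\mu/4$. Thus $34h\mathcal L_2>3\mu/4$, and $91\mathcal L_2h^2>\varepsilon$.

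**Case $p=3$.** Let $b_1t+b_2t^2+b_3t^3$ be the cubic Taylor polynomial of $\varphi$ at $0$. At the four points it is at least $-b_0$, where $b_0=\mu H^2/8+\mathcal L_3H^4/24$. Hence

$$
|b_1H+b_3H^3|\le b_2H^2+b_0,\qquad|b_1H+b_3H^3/4|\le b_2H^2/2+2b_0.
$$

The triangle inequality gives $|b_3|H\le2b_2+4b_0/H^2$. Since $6\xi\le H$,

$$
-\mu>\varphi''(\xi)\ge2b_2-|b_3|H-2\mathcal L_3h^2\ge-\frac\mu2-\mathcal L_3\Big(\frac{H^2}6+2h^2\Big).
$$

Therefore $691\mathcal L_3h^3>\varepsilon$. $\square$

## 4 Lower bounds and optimality for arbitrary growth

Take $x_0=0$. Fix $p\in\{1,2,3\}$ and any nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$. Let $\mathcal F_p(\Delta,\Lambda)$ consist of the functions, in any dimension, with

$$
f(0)-\inf f\le\Delta,\qquad\mathcal L_p(r)\le\Lambda(r)\ \text{ for all }r,\qquad\|\nabla^qf(0)\|\le1\ \text{ for }2\le q\le p.
$$

Define $\Lambda_p=\Lambda$ and $\Lambda_q(r)=1+\int_0^r\Lambda_{q+1}$ for $q<p$. Integration along rays shows that $\mathcal L_q\le\Lambda_q$ on this class.

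Let $Q_p(\varepsilon)$ be the least worst-case number of queries with which a deterministic first-order method reaches an $\varepsilon$-stationary point on $\mathcal F_p(\Delta,\Lambda)$. The output counts as a query. Put $\alpha=(p+1)/(2p)$.

### 4.1 A hard instance near the sharp radius

A method is *zero-respecting* if each query is supported on the union of the supports of the earlier gradients. We use [2, Proposition 1]: if a class is closed under $f\mapsto f(U^\top\cdot)$ for all $U$ with orthonormal columns, then its deterministic complexity is at least its zero-respecting complexity. Our class has this closure property.

The next lemma is a version of Zhou's block-chain construction [15], which builds on [3]. It is proved in Appendix A.

**Lemma 4.1.** There is an absolute constant $C_0\ge2$ such that, for all integers $T,K\ge1$, some smooth function $G(u)=\frac12\langle u,\mathbf Au\rangle+W(u)$ has the following properties.

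(i) $I\preceq\mathbf A\preceq C_0K^2I$, $\ -C_0T\le W\le0$, $\ \|\nabla W\|\le C_0\sqrt T$, and $\|\nabla^iW\|\le C_0$ for $i=2,3,4$.

(ii) Each coordinate has a positive integer level. If $u$ is supported on levels at most $k$, where $k\ge0$, then $\nabla G(u)$ is supported on levels at most $k+1$.

(iii) If $u$ is supported on levels at most $TK$, then $\|\nabla G(u)\|>1$.

We place this chain beyond radius $r$, where large derivatives are allowed. The difficulty is to connect it to the origin without creating an $\varepsilon$-stationary point on the way.

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le c$, $R\ge1$ and $0\le r<R$. Suppose that

$$
\Lambda(t)(R-t)^p\ge C\varepsilon\qquad\text{for all }t\in[0,r].\tag{11}
$$

Then

$$
Q_p(\varepsilon)\ge c\left(\frac{\Lambda(r)(R-r)^p}{\varepsilon}\right)^{\alpha}.
$$

*Proof.* Let $c_1$ be a small absolute constant, fixed in Step 3, and set

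$$
\ell=\frac{R-r}5,\qquad Z=\frac{c_1\Lambda(r)\ell^p}{\varepsilon},\qquad T=\lfloor Z^{1/p}\rfloor,\qquad K=\lfloor\sqrt{Z/T}\rfloor.
$$

For large $C$, (11) gives $Z\ge1$. Then $T^p\le Z$, $K^2T\le Z$ and $TK\ge Z^\alpha/3$.

**Step 1: the construction.** Let $g(y)=\varepsilon\beta G(y/\beta)$ with $\beta=\ell/(2C_0T)$. By Lemma 4.1(i),

$$
-\varepsilon\ell\le g(y)\le\frac{C_0^2K^2T\varepsilon}{\ell}\|y\|^2,\qquad
\Big\langle\nabla g(y),\frac y{\|y\|}\Big\rangle>\varepsilon\ \text{ for }\|y\|\ge\ell.\tag{12}
$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
b_j(t)=\int_0^t\Big[1-\chi\Big(\frac{\tau-r}\ell-j\Big)\Big]d\tau,\qquad s(t)=R-b_0(t),\qquad a=\varepsilon\,\frac{r+4\ell}{r+3\ell}.
$$

Then $\varepsilon<a\le4\varepsilon/3$ and $ab_2\le\Delta-\varepsilon\ell$. The function $s$ equals $R-t$ for $t\le r$, lies in $[4\ell,5\ell]$ for $t\ge r$, and is constant for $t\ge r+\ell$.

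Put $M=90\|\chi'\|_\infty\ge90$ and $\nu_0=M\varepsilon/(6\ell)$. Let $k_*$ be the least integer with $2^{k_*}\ge C_0^2K^2T$. Define

$$
\lambda(t)=\nu_0\sum_{k=0}^{k_*}2^k\chi\Big(\frac{t-t_k}{\tau_k}\Big),\qquad
\tau_k=\frac\ell9\big(2^{-k}+2^{-(k_*-k)/4}\big),
$$

where $t_0=r$ and $t_{k+1}=t_k+\tau_k$. Since $\sum_k\tau_k\le\ell$, the function $\lambda$ vanishes for $t\le r$ and equals a constant of at least $2^{k_*}\nu_0$ for $t\ge r+\ell$.

On $[t_k,t_{k+1}]$ only one term of $\lambda$ varies, and $\nu_0+\lambda\ge2^k\nu_0$. The two summands of $\tau_k$ therefore give, respectively,

$$
\lambda'\le\frac{54\|\chi'\|_\infty}{M\varepsilon}(\nu_0+\lambda)^2,\qquad
|\lambda^{(i)}|\lesssim Z\varepsilon\ell^{-1-i}\quad(0\le i\le4).\tag{13}
$$

Finally, set

$$
U_0(t,y)=M\varepsilon\Big(\sqrt{s(t)^2+\|y\|^2}-s(t)\Big),\qquad
V(y)=\int_0^{\|y\|}\tau\big[1-\chi(\tau/\ell-2)\big]d\tau,
$$

$$
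U=U_0+\lambda(t)V(y),\qquad
\vartheta(t,y)=\chi\Big(\frac{t-r}\ell-1\Big)\Big[1-\chi\Big(\frac{\|y\|}\ell-1\Big)\Big],
$$

and define the smooth function

$$
F(t,y)=-ab_2(t)+(1-\vartheta)U+\vartheta g.
$$

On the support of $\vartheta$ we have $t\ge r+\ell$ and $V=\|y\|^2/2$. By (12), $g\le U$ there.

**Step 2: the gradient is large away from the chain.** Write $\nabla_yU_0=\nu y$, where $\nu=M\varepsilon/\sqrt{s^2+\|y\|^2}$. Since $-1\le s'\le0$,

$$
\partial_tU_0\le M\varepsilon\Big(1-\frac{s}{\sqrt{s^2+\|y\|^2}}\Big)\le\frac{\nu^2\|y\|^2}{M\varepsilon}.\tag{14}
$$

*Case 1: $t\le r$, or $r\le t\le r+\ell$ and $\|y\|\le\ell$.* In the first region $\lambda=0$, and in the second $\nu\ge\nu_0$. In both, $\nabla_yU=(\nu+\lambda)y$. By (13) and (14),

$$
\partial_tU\le\frac{28}{90\varepsilon}\|\nabla_yU\|^2\le\frac{\|\nabla_yU\|^2}{2a}.
$$

Hence $\|\nabla F\|^2=(\partial_tU-a)^2+\|\nabla_yU\|^2\ge a^2>\varepsilon^2$.

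*Case 2: $t\ge r$ and $\|y\|\ge\ell$.* Differentiate in the direction $y/\|y\|$. The derivative of $U$ is at least $M\varepsilon/6>\varepsilon$, and that of $g$ exceeds $\varepsilon$ by (12). The derivative of $\vartheta$ is nonpositive and multiplies $g-U\le0$. So the derivative of $F$ exceeds $\varepsilon$.

*Case 3: $r+\ell\le t\le r+2\ell$ and $\|y\|\le\ell$.* Here $\partial_tU=0$, so $\partial_tF=-a+(g-U)\partial_t\vartheta\le-a<-\varepsilon$.

*Case 4: $t\ge r+2\ell$ and $\|y\|\le\ell$.* Here $\nabla_yF=\varepsilon\nabla G(y/\beta)$.

Thus $\|\nabla F(t,y)\|\le\varepsilon$ implies $\|\nabla G(y/\beta)\|\le1$.

**Step 3: $F$ belongs to the class.** We have $F(0)=0$. Since $U\ge0$ and $g\ge-\varepsilon\ell$, we also have $F\ge-\Delta$.

The $i$th derivative of the Euclidean norm is $O(\|\cdot\|^{1-i})$ in every dimension. Therefore $\|\nabla^iU_0\|\lesssim\varepsilon s^{1-i}$ for $1\le i\le4$. For $t\le r$, this gives

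$$
\|\nabla^iF(t,y)\|\lesssim\varepsilon(R-t)^{1-i}\qquad(2\le i\le4).
$$

For small $c$, the required bounds at the origin follow. For large $C$, (11) gives $\|\nabla^{p+1}F(t,y)\|\le\Lambda(\max\{t,0\})$ whenever $t\le r$.

Now let $t\ge r$ and $0\le i\le p+1$. We have $\|\nabla^iV\|\lesssim\ell^{2-i}$ and $\|\nabla^i\vartheta\|\lesssim\ell^{-i}$. By (13), $\|\nabla^i(\lambda V)\|\lesssim Z\varepsilon\ell^{1-i}$. On $\|y\|\le2\ell$, the same bound holds for $U_0$. It also holds there for $g$, by Lemma 4.1(i), using $K^2T\le Z$ for $i\le2$ and $T^{i-1}\le Z$ for $i\ge3$. Since $|ab_2^{(p+1)}|\lesssim\varepsilon\ell^{-p}$, the product rule yields

$$
\|\nabla^{p+1}F\|\lesssim Z\varepsilon\ell^{-p}=c_1\Lambda(r)\qquad(t\ge r).
$$

Choose $c_1$ so that this derivative is at most $\Lambda(r)$. As $t\le\|(t,y)\|$ and $\Lambda$ is nondecreasing, $F\in\mathcal F_p(\Delta,\Lambda)$.

**Step 4: counting queries.** The vector $\nabla_yF$ is always a linear combination of $y$ and $\nabla g(y)$. By Lemma 4.1(ii), the $k$th query of a zero-respecting method has $y$ supported on levels at most $k-1$. By Lemma 4.1(iii) and Step 2, none of its first $TK$ queries is $\varepsilon$-stationary. The reduction from [2] completes the proof. $\square$

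The scalar function $-ab_2$ has gap at most $\Delta$ and no $\varepsilon$-stationary point in $[-r,r]$. Since $r<R$ is arbitrary, the coefficient of $R$ in Theorem 2.3 cannot be reduced.

### 4.2 One algorithm for every growth law

The margin $D$ can be removed by restarting.

> **Algorithm 2.** Input: $x_0,\varepsilon$. For $i=1,2,\dots$, run Algorithm 1 from $x_0$ with $D=i^{-2}$ for at most $2^i$ queries. Stop when a run returns a point.

**Theorem 4.3.** Fix $p$, $\Lambda$, $\Delta>0$ and $\gamma\in(0,1)$, and put

$$
N(\varepsilon)=\varepsilon^{-\frac{p+1}{2p}}\int_0^{\Delta/\varepsilon}\Lambda_1(r)^{\frac12}\Lambda(r)^{\frac1{2p}}\,dr.
$$

There is a set $\mathcal E$ with $|\mathcal E\cap[0,X]|\le\gamma(X+1)+4$ for all $X\ge0$, such that for all sufficiently large $R=\Delta/\varepsilon\notin\mathcal E$,

$$
c\gamma^2N(\varepsilon)\le Q_p(\varepsilon)\le CN(\varepsilon).
$$

The constants $c,C>0$ are absolute, and Algorithm 2 attains the upper bound.

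*Proof.* Let $\phi=\Lambda_1^{1/2}\Lambda^{1/(2p)}$ and $I(r)=\int_0^r\phi$. Define $R_k$ by $I(R_k)=2^k$ for $k\ge0$. In the manner of Borel's classical growth lemma, take

$$
\mathcal E=\bigcup_{k\ge1}\big[R_k-k^{-2},\ R_k+k^{-2}+\gamma(R_k-R_{k-1})\big].
$$

Only intervals with $R_k\le X+1$ meet $[0,X]$, which gives the bound on the measure. Let $R\notin\mathcal E$ be large, with $R_k\le R<R_{k+1}$, and write $N=N(\varepsilon)$.

**Upper bound.** Let $i$ be the least integer with $2^i\ge(3C_*+2)N$, and let $D=i^{-2}$. Then $i\ge k+1$, so $R+D\le R_{k+1}$. Since $\rho\le\varepsilon^{-\alpha}\phi$,

$$
\int_0^{R+D}\rho\le\varepsilon^{-\alpha}I(R+D)\le2N.
$$

It remains to bound the integral of $\sigma$. For this estimate only, constants may depend on $\Delta$. From $\Lambda_1(r)\le(1+r)^{p-1}\Lambda(r)$ we get $\Lambda_1/\varepsilon\lesssim(\Lambda/\varepsilon)^p$ on $[0,R+1]$. Thus $\varepsilon^{-\alpha}\phi\gtrsim(\Lambda_1/\varepsilon)^{5/9}$, and so $\sigma\lesssim D^{-1}(\varepsilon^{-\alpha}\phi)^{19/20}$. Hölder's inequality gives

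$$
\int_0^{R+D}\sigma\lesssim i^2R^{1/20}N^{19/20}=o(N),
$$

because $N\gtrsim R^{5/3}$ and $i\lesssim\log N$. By Theorem 2.3, run $i$ finishes within its budget. The total cost is at most $2^{i+1}=O(N)$.

**Lower bound.** We apply Theorem 4.2 with $r=R_k$. For $t\le r$, let $j\ge1$ be the least index with $t\le R_j$. Since $R\notin\mathcal E$, we have $R-t\ge j^{-2}$. Since $I(t)\le(1+R)^2\Lambda(t)$, we also have $j\le1+\log_2((1+R)^2\Lambda(t))$. Hence

$$
\Lambda(t)(R-t)^p\ge\Lambda(t)j^{-6}\gtrsim(\log R)^{-6},
$$

and (11) holds for large $R$.

Put $w=I(r)/\phi(r)$. Since $\phi(r)(R_k-R_{k-1})\ge I(r)/2$ and $R\notin\mathcal E$,

$$
R-r\ge\gamma w/2.\tag{15}
$$

We claim that

$$
\Lambda_1(r)\le(4w)^{p-1}\Lambda(r).\tag{16}
$$

This is trivial for $p=1$. For $p\ge2$, let $\zeta=1/(p-1)$. Then $\Lambda_1'\le2\Lambda_1^{1-\zeta}\Lambda^\zeta$ almost everywhere. For $p=2$ this is immediate. For $p=3$ it follows from

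$$
\Lambda_2(t)^2=1+2\int_0^t\Lambda_2\Lambda\le2\Lambda(t)\Lambda_1(t).
$$

Thus $(\Lambda_1^{1/2+\zeta})'\le3\phi\Lambda^{\zeta-1/(2p)}$. Integrating and using $I(r)\ge1$ gives $\Lambda_1(r)^{1/2+\zeta}\le4I(r)\Lambda(r)^{\zeta-1/(2p)}$, which is (16).

Combining (15) and (16),

$$
I(R)\le2w\phi(r)\le8\big(w^p\Lambda(r)\big)^\alpha\le32\gamma^{-2}\big(\Lambda(r)(R-r)^p\big)^\alpha.
$$

Theorem 4.2 now gives $Q_p(\varepsilon)\gtrsim\gamma^2N$. $\square$

## 5 Comparison with earlier bounds

In this section $\Delta$ is fixed and $\varepsilon\to0$. We take $D=1$ and allow constants to depend on the fixed problem data.

**General growth.** Normalize $\mathcal L_1,\mathcal L_2\ge1$, as in [14]. Then $\sigma=O(\mathcal L_1/\varepsilon)$. Since $\mathcal L_1(r)=O(1+r\mathcal L_2(r))$, we also have $\sigma=O(\mathcal L_1^{1/2}\mathcal L_2^{1/4}\varepsilon^{-3/4})$ on $[0,R+1]$. Bounding the integrand in (4) by its final value therefore gives both bounds in (1), with radius $R+1$ and without the logarithm.

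**Exponential growth.** Let $\Lambda(r)=e^r$, so that $\Lambda_q(r)=e^r$ for every $q$. Theorem 2.3 and Theorem 4.2 with $r=R-1$ match for all small $\varepsilon$.

| Smoothness order | SLO [14] | Algorithm 1 and the lower bound |
|---|---|---|
| $p=1$ | $O(\varepsilon^{-2}e^{4R})$ | $\Theta(\varepsilon^{-1}e^{R})$ |
| $p=2$ | $\tilde O(\varepsilon^{-7/4}e^{24R})$ | $\Theta(\varepsilon^{-3/4}e^{3R/4})$ |
| $p=3$ | as for $p=2$ | $\Theta(\varepsilon^{-2/3}e^{2R/3})$ |

Tuning the Armijo parameter in [14] to $1-1/R$ gives $O(\varepsilon^{-3}e^R)$ line search iterations for $p=1$. This still exceeds the optimum by a factor $\varepsilon^{-2}$.

**Polynomial growth.** Let $\Lambda(r)=(1+r)^{d-1-p}$ with $d\ge4$. Theorem 2.3 and Theorem 4.2 with $r=R/2$ give $Q_p(\varepsilon)=\Theta(\varepsilon^{-\alpha d})$ for all small $\varepsilon$. In particular, the exponents $d$ and $3d/4$ obtained in [14] are optimal on these classes for $p=1$ and $p=2$.

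## 6 Conclusion

Under local smoothness, the cost of finding a stationary point is bounded by an integral of the local constants up to Ekeland's radius $\Delta/\varepsilon$. A single parameter-free method attains the optimal order for every growth law and each of the first three smoothness orders, in the sense of Theorem 4.3.

The lower bounds concern deterministic methods in unrestricted dimension. For general growth laws, optimality is proved only outside a set of accuracies of small density. We count oracle queries only, and the pairwise tests in Algorithm 1 require additional storage and arithmetic.

## Appendix A: Proof of Lemma 4.1

Let $\mathsf P$ be the Laplacian of the path on $3K$ vertices, and put $A=I+27K^2\mathsf P$. Then $I\preceq A\preceq109K^2I$. The smallest nonzero eigenvalue of $\mathsf P$ is $4\sin^2(\pi/(6K))\ge4/(9K^2)$. Therefore

$$
\Big\|A^{-1}-\frac{\mathbf 1\mathbf 1^\top}{3K}\Big\|\le\frac1{13}.
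$$

Let $e$ and $e'$ be the indicator vectors of the first $K$ and the last $K$ coordinates, scaled to unit length. The three numbers $\langle e,A^{-1}e\rangle$, $\langle e,A^{-1}e'\rangle$ and $\langle e',A^{-1}e'\rangle$ are within $1/13$ of $1/3$, so they lie in $[1/4,1/2]$.

Fix a smooth, nonnegative, nondecreasing function $\Phi$ whose derivative has compact support and equals $8$ on $[-5,5]$. For $u=(u_1,\dots,u_T)\in(\mathbb R^{3K})^T$, write $\xi_j=\langle e,u_j\rangle$, $z_j=\langle e',u_j\rangle$ and $z_0=1$. With $\chi$ as in Section 4.1, define

$$
\mathbf A=\operatorname{diag}(A,\dots,A),\qquad W(u)=-\sum_{j=1}^T\chi(z_{j-1})\Phi(\xi_j).
$$

**Proof of (i).** The summands of $W$ are bounded and have bounded derivatives. They depend on disjoint groups of orthonormal coordinates. The stated bounds follow.

**Proof of (ii).** We have

$$
\nabla_{u_j}G=Au_j-\chi(z_{j-1})\Phi'(\xi_j)\,e-\chi'(z_j)\Phi(\xi_{j+1})\,e',\tag{17}
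$$

where the last term is absent for $j=T$. In block $j$, give the first $K$ coordinates the common level $(j-1)(K+2)+1$. Give the middle $K$ coordinates the next $K$ levels in order, and give the last $K$ coordinates the level $j(K+2)$.

Multiplication by the tridiagonal matrix $A$ raises the level by at most one. For $j\ge2$, the second term in (17) vanishes unless $z_{j-1}\ne0$, and for $j=1$ it has level one. The third term vanishes unless $z_j\ne0$. This proves (ii).

**Proof of (iii).** The support condition gives $z_T=0$. Let $j$ be the first index with $z_j<1$, so that $\chi(z_{j-1})=1$. By (17),

$$
u_j=A^{-1}\big(\nabla_{u_j}G+\Phi'(\xi_j)e+be'\big)\qquad\text{for some }b\ge0.
$$

Suppose $\|\nabla G(u)\|\le1$. Taking the inner product with $e'$ gives $1>z_j\ge-1+(\Phi'(\xi_j)+b)/4$, so $\Phi'(\xi_j)+b<8$. Taking the inner product with $e$ then gives $|\xi_j|\le5$. Hence $\Phi'(\xi_j)=8$, a contradiction. $\square$

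## References

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. arXiv:1711.00841.

[4] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[5] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 1974.

[6] A. Gasnikov and Yu. Nesterov. Universal method for stochastic composite optimization problems. *Computational Mathematics and Mathematical Physics* 58, 2018.

[7] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR* 24, 2023.

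[8] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264.

[9] Z. Lu and S. Mei. Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient. arXiv:2206.01209.

[10] N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization* 34, 2024.

[11] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis* 7, 1999.

[12] S. Xiong, S. Jerad and C. Cartis. A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate. arXiv:2605.02127.

[13] J. Zhang. Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.

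[14] J. Zhang and M. Hong. First-order algorithms without Lipschitz gradient: a sequential local optimization approach. *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0029; arXiv:2010.03194.

[15] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
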